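\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\li}{\langle}
\newcommand{\ri}{\rangle}
\newcommand{\nn}[1]{\|#1\|_{(n)}}
\newcommand{\Lt}[1]{\|#1\|_{L_2}}
\newcommand{\toD}{\stackrel{D}{\to}}
\DeclareMathOperator{\var}{Var}

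\title{\bf A Short Proof of Double Robustness for Conditional Mean Independence Testing with Generative Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Huang, Yang and Shao (2025) test conditional mean independence with a statistic built from a learned regression function and Monte Carlo draws from a learned generator. Their main theorem bounds the distance between this statistic and its oracle version, and identifies the limiting null distribution. We give a short, self-contained proof under the same assumptions and with the same rate. We write the statistic as an average of conditionally independent statistics, each of which uses one draw per observation. One elementary inequality then controls the estimation error, the Monte Carlo error and the reduction to finite dimensions. No term-by-term expansion of the kernel and no theory of U-statistics is needed. The same inequality also gives the limits under fixed and local alternatives and the consistency of the wild bootstrap.
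\end{abstract}

\section{Introduction}

Conditional mean independence (CMI) says that a covariate is of no use for least squares prediction once other covariates are known. For random vectors $X\in\R^{d_X}$, $Y\in\R^{d_Y}$ and $Z\in\R^{d_Z}$, it is the hypothesis
\[
H_0:\quad \E[Y|X,Z]=\E[Y|Z]\quad\text{almost surely}.
\]
For instance, if $X$ is a patch of an image and $Z$ is the rest of it, then $H_0$ says that the patch can be masked without harming the best prediction of $Y$.

\citet{ZHYS}, hereafter ZHYS, test $H_0$ with two neural networks. One regresses $Y$ on $Z$. The other generates $M$ approximate draws from $\bP_{X|Z}$ at each observed value of $Z$. Their main result, Theorem 6, is a double robustness statement. If $M\to\infty$ at any speed and the product of the two learning errors decays faster than $n^{-1/2}$, then the statistic has the null limit it would have if nothing were estimated. In this paper we give a short proof of that theorem.

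\subsection{Related literature}

The test of ZHYS rests on a characterization due to \citet{daudin} and parallels the conditional independence test of \citet{zhang2024}. Its analysis has three parts, and we review the earlier work on each.

\medskip
\noindent{\bf Estimation error.} The bias of a product of two residuals is the product of the two regression errors. This principle underlies double machine learning \citep{dml} and the generalised covariance measure \citep{shah}, and \citet{lundborg} carried it to Hilbert spaces. Kernel tests are analyzed through Hilbert space valued averages by \citet{fernandez}, \citet{bergen}, \citet{escanciano} and \citet{sun}. This is the simplest approach we know, and Step 1 of our proof is its standard calculation. \citet{he} note that the statistic of ZHYS is essentially a kernel conditional independence statistic with one linear kernel, and they study the effect of regression errors on such statistics.

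\medskip
\noindent{\bf Monte Carlo error.} The Hilbert space approach writes the statistic in terms of fitted feature vectors and shows that these approach the oracle ones. This applies directly when the kernel averages over all $M^2$ pairs of draws, as in the statistic of \citet{zhang2026}. ZHYS instead pair the $m$th draw for one observation only with the $m$th draw for another. The natural feature vector then stacks the $M$ draws, and its distance from the oracle feature does not shrink as $M$ grows. One can fall back on expanding the kernel, but the $X$-residual has three parts and the $Y$-residual two, which gives $(3\cdot2)^2=36$ terms. The usual device of writing the statistic as a squared norm minus a diagonal is also awkward here. The rate $M^{-1/2}$ comes from a variance, and under the assumed second moments those two pieces need not have one.

\medskip
\noindent{\bf Limiting distribution.} The weighted chi-square limit of a degenerate U-statistic is classical, as is its proof by spectral truncation \citep[Section 5.5.2]{serfling}. The multiplier bootstrap version is due to \citet{dehling}. We use the truncation idea but neither theorem.

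\subsection{Our contributions}

Our proof has the following features.
\begin{enumerate}
\item We average over the Monte Carlo index last. The statistic becomes a mean of $M$ conditionally i.i.d.\ real random variables, and the rate $M^{-1/2}$ comes from the formula for the variance of a mean.
\item Every comparison of two statistics is an instance of one inequality, Lemma~\ref{lem}. It needs neither centering nor fourth moments, so there is no Hoeffding decomposition. The only limit theorems we use are the finite-dimensional central limit theorem and the law of large numbers.
\item The comparison with the oracle does not use $H_0$. As a result, Theorems 9 and 10 of ZHYS, on power and on the bootstrap, need no new analysis of the learning errors.
\end{enumerate}
Lemma~\ref{lem} is proved by averaging over subsets of indices. This is a well-known decoupling device \citep[see][and Section 6.1 of the latter]{bourgain,vershynin}, and we do not claim it as new. Our contribution is the reduction of the whole theorem to it.

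We follow the numbering in the arXiv version of ZHYS. That version refers for its proofs to an appendix which it does not contain and which we have not seen. Our comparison is therefore with the methods described above. No result of ZHYS is used below.

\subsection{Organization and notations}

Section~\ref{sec2} describes the test and states the results, and Section~\ref{sec3} concludes. Appendix~\ref{appA} contains the entire proof of the main theorem. Appendices~\ref{appB} and~\ref{appC} treat alternatives and the bootstrap.

We write $[n]=\{1,\dots,n\}$. The inner product and norm of any Hilbert space are denoted by $\li\cdot,\cdot\ri$ and $\|\cdot\|$, and tensor products satisfy $\li a\otimes b,a'\otimes b'\ri=\li a,a'\ri\li b,b'\ri$. For a random vector $a$ we use the two norms
\[
\Lt{a}=(\E\|a\|^2)^{1/2},\qquad \nn{a}=\Lt{a}+\sqrt n\,\|\E a\|.
\]
An i.i.d.\ family $(a_i)$ and a generic member of it are both written $a$. Kernels are fixed and measurable, and their reproducing kernel Hilbert spaces (RKHS) are separable, as they are for all continuous kernels. Kernels need not be bounded.

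\section{Conditional Mean Independence Testing}\label{sec2}

We first express the population measure and the statistic through vectors in one Hilbert space, and then state the theorems.

\subsection{Population measure}

Let $\cK_X,\cK_Z$ be positive-definite kernels with RKHSs $\bH_X,\bH_Z$ and feature maps $\phi(x)=\cK_X(x,\cdot)$, $\psi(z)=\cK_Z(z,\cdot)$. Put $g_X(Z)=\E[\phi(X)|Z]$ and $g_Y(Z)=\E[Y|Z]$. To an observation $W=(X,Y,Z)$ we attach the vector
\[
\xi=\big(\phi(X)-g_X(Z)\big)\otimes\big(Y-g_Y(Z)\big)\otimes\psi(Z)\ \in\ \bH:=\bH_X\otimes\R^{d_Y}\otimes\bH_Z .
\]
Let primes denote an independent copy. The kernel that ZHYS write as $U(X,X')V(Y,Y')\cK_Z(Z,Z')$, and their population CMI measure, are
\[
h(W,W')=\li\xi,\xi'\ri,\qquad \Gamma^\ast=\E\,h(W,W')=\|\E\xi\|^2 .
\]
Under $H_0$ we have $\E[\xi|X,Z]=0$, and hence $\Gamma^\ast=0$.

\subsection{Testing procedure}

Let $W_1,\dots,W_n$, $n\ge4$, be i.i.d.\ copies of $W$. Split $[n]$ into folds $\cJ^{(1)},\cJ^{(2)}$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For each fold $s$, a generator $\wh\bG_s$ and a regression function $\wh g_s$ are trained on the other fold. Let $\eta_i^m$, for $i\in[n]$ and $m\in[M]$, be i.i.d.\ noise vectors, independent of the observations and of the training. Let $\bG$ be an exact generator, so that $\bG(\eta,z)$ has law $\bP_{X|Z=z}$. For $i\in\cJ^{(s)}$ set
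\[
\wh X_i^{(m)}=\wh\bG_s(\eta_i^m,Z_i),\qquad \wt X_i^{(m)}=\bG(\eta_i^m,Z_i),\qquad \wh g_Y(Z_i)=\wh g_s(Z_i).
\]
The statistic of ZHYS is
\[
\wh T_n=\frac12\sum_{s=1}^2\frac{1}{\frac n2(\frac n2-1)}\sum_{\substack{j,k\in\cJ^{(s)}\\ j\ne k}}\wh U_{jk}\,\big[Y_j-\wh g_Y(Z_j)\big]^\top\big[Y_k-\wh g_Y(Z_k)\big]\,\cK_Z(Z_j,Z_k),
\]
where
\[
\wh U_{jk}=\cK_X(X_j,X_k)-\frac1M\sum_{m=1}^M\Big\{\cK_X(X_j,\wh X_k^{(m)})+\cK_X(X_k,\wh X_j^{(m)})-\cK_X(\wh X_j^{(m)},\wh X_k^{(m)})\Big\}.
\]
The oracle statistic $T_n$ has $h(W_j,W_k)$ as its $(j,k)$ summand. The bootstrap statistic $\wh M_n$ multiplies the $(j,k)$ summand of $\wh T_n$ by $e_je_k$. Here the $e_i$ are i.i.d.\ from a fixed law with mean zero and variance one, and are independent of everything else. This includes both Gaussian and Rademacher multipliers.

Define
\[
Q_s(a)=\frac{1}{\frac n2-1}\sum_{\substack{j,k\in\cJ^{(s)}\\ j\neq k}}\li a_j,a_k\ri,
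\qquad
\wh\xi_i^{\,m}=\big(\phi(X_i)-\phi(\wh X_i^{(m)})\big)\otimes\big(Y_i-\wh g_Y(Z_i)\big)\otimes\psi(Z_i).
\]
Since $\wh U_{jk}=M^{-1}\sum_m\li\phi(X_j)-\phi(\wh X_j^{(m)}),\phi(X_k)-\phi(\wh X_k^{(m)})\ri$, we have the exact identities
\begin{equation}\label{eq:rep}
n\wh T_n=\sum_{s=1}^2\frac1M\sum_{m=1}^MQ_s(\wh\xi^{\,m}),\qquad nT_n=\sum_{s=1}^2Q_s(\xi).
\end{equation}

\subsection{Theoretical properties}

Let $\wh g_X(Z_i)$ be the mean of $\phi(\wh X_i^{(1)})$ over the noise $\eta_i^1$. The two learning errors are
\[
\delta_X=g_X(Z)-\wh g_X(Z),\qquad \delta_Y=g_Y(Z)-\wh g_Y(Z).
\]
The following is Assumption 4 of ZHYS. Note that $\|\phi(x)\|^2=\cK_X(x,x)$ and $\|\psi(z)\|^2=\cK_Z(z,z)$.

\begin{assumption}\label{as1}
We have $M\to\infty$ as $n\to\infty$. There are constants $C_0>0$ and $\alpha_1,\alpha_2\in(0,\frac12)$ with $\alpha_1+\alpha_2>\frac12$ such that, for an observation in either fold, every $D\in\{X,\wt X^{(1)},\wh X^{(1)}\}$ and every $E\in\{Y,g_Y(Z),\wh g_Y(Z)\}$:
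\begin{enumerate}[(a)]
\item $\E\big\{\|E\|^2+\|\phi(D)\|^2\|\psi(Z)\|^2+\|\phi(D)\|^2\|E\|^2\|\psi(Z)\|^2\big\}<C_0$;
\item $\E\big\{\|\delta_X\|^2\big(\|\psi(Z)\|+\|E\|^2\|\psi(Z)\|^2\big)\big\}=O(n^{-2\alpha_1})$ and\\[2pt]
$\E\big\{\|\delta_Y\|^2\big(\|\psi(Z)\|+\|\phi(D)\|^2\|\psi(Z)\|^2\big)\big\}=O(n^{-2\alpha_2})$.
\end{enumerate}
\end{assumption}

\begin{remark}
By (a), $g_X(Z)$ and $\wh g_X(Z)$ exist almost surely on $\{\psi(Z)\ne0\}$, and their values elsewhere play no role. ZHYS write $\wh g_X(Z_i)$ as $\E[\cK_X(\cdot,\wh X_i^{(1)})|Z_i]$. As usual, the trained generator is held fixed in this expectation, and the theorem requires this reading. Indeed, let $Z$ be constant, $\cK_Z=1$, $\cK_X(x,x')=xx'$ and $\wh g_Y=0$, and let $X,Y$ be independent random signs. A generator that always returns the first training value of $X$ is exact on average over the training data. Yet each fold of $n\wh T_n$ then has limit $2(\chi^2-1)$ instead of $\chi^2-1$.
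\end{remark}

Part 1 of the next theorem is Theorem 6 of ZHYS. Part 2 comes with the same proof. Write
\[
\rho_n=n^{-\alpha_1}+n^{-\alpha_2}+n^{1/2-(\alpha_1+\alpha_2)},
\]
so that $\rho_n\to0$.

\begin{theorem}\label{th:null}
Let Assumption~\ref{as1} hold.
\begin{enumerate}
\item Under $H_0$,
\[
\wh T_n-T_n=O_p\big(n^{-1}[M^{-1/2}+n^{-\alpha_1}+n^{-\alpha_2}]+n^{-1/2-(\alpha_1+\alpha_2)}\big)
\]
and $n\wh T_n\toD T^\dagger=T_1^\dagger+T_2^\dagger$. Here $T_1^\dagger,T_2^\dagger$ are independent copies of $\sum_l\lambda_l(w_l^2-1)$, the $w_l$ are i.i.d.\ standard normal, and the $\lambda_l$ are the eigenvalues of the integral operator on $L_2(\bP_{XYZ})$ with kernel $h$.
\item Whether or not $H_0$ holds, and even if the law of $W$ depends on $n$,
\begin{equation}\label{eq:general}
n(\wh T_n-T_n)=O_p\big((M^{-1/2}+\rho_n)(1+\sqrt{n\Gamma^\ast})\big).
\end{equation}
\end{enumerate}
\end{theorem}

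\begin{remark}
One could instead take as oracle the statistic $\wt T_n$ computed from $g_Y$ and the exact draws $\wt X_i^{(m)}$. This is $\wh T_n$ in the special case $\wh\bG_s=\bG$, $\wh g_s=g_Y$, which satisfies Assumption~\ref{as1}. The bounds of the theorem therefore hold for $\wt T_n-T_n$, and so also for $\wh T_n-\wt T_n$.
\end{remark}

We turn to the alternatives considered by ZHYS,
\[
H_{1n}:\quad Y=g_Y(Z)+n^{-\alpha}\cG(X,Z)+\cR_n,\qquad \E[\cG(X,Z)|Z]=0,\quad\E[\cR_n|X,Z]=0,
\]
where $\alpha\ge0$, and where $g_Y$, $\cG$ and the law of $(X,Z)$ do not depend on $n$. The next condition combines their definition of a fixed alternative with their Assumption 7.

\begin{assumption}\label{as2}
If $\alpha=0$, then $\cR_n$ does not depend on $n$. If $\alpha>0$, then for some random vector $\zeta$,
\[
\E\big\{(\|\phi(X)\|^2+\|g_X(Z)\|^2)\,\|\cR_n-\zeta\|^2\,\|\psi(Z)\|^2\big\}\to0 .
\]
\end{assumption}

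Put $u=\phi(X)-g_X(Z)$, $\theta=\E[u\otimes\cG(X,Z)\otimes\psi(Z)]$ and $c=\|\theta\|^2$. Let
\[
\xi^\circ=\begin{cases}\xi&\text{under $H_0$, or under $H_{1n}$ with $\alpha=0$,}\\ u\otimes\zeta\otimes\psi(Z)&\text{under $H_{1n}$ with $\alpha>0$.}\end{cases}
\]
Define $T^\circ=T^\circ_1+T^\circ_2$ as $T^\dagger$ was defined, with $\xi^\circ$ in place of $\xi$. Let $\cN_1,\cN_2$ be independent centered normal variables with variance $4\var\li\theta,\xi^\circ\ri$.

\begin{theorem}\label{th:alt}
Under $H_{1n}$ and Assumptions~\ref{as1} and~\ref{as2}:
\begin{enumerate}
\item if $\alpha=0$, then $\sqrt n(\wh T_n-c)\toD(\cN_1+\cN_2)/\sqrt2$;
\item if $0<\alpha<1/2$, then $n^{2\alpha}\wh T_n\to c$ in probability;
\item if $\alpha=1/2$, then $n\wh T_n\toD c+T^\circ+(\cN_1+\cN_2)/\sqrt2$, where the pairs $(T_s^\circ,\cN_s)$ are independent and have the joint law given in \eqref{eq:joint};
\item if $\alpha>1/2$, then $n\wh T_n\toD T^\circ$.
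\end{enumerate}
If $\bH_X\otimes\bH_Z$ is dense in $L_2(\bP_{XZ})$, as ZHYS assume, then $c>0$ unless $\cG(X,Z)=0$ almost surely.
\end{theorem}

For the bootstrap, let $\E^\ast$ denote expectation over the multipliers only. We write $B_n\stackrel{D^\ast}{\to}B$ if $\E^\ast f(B_n)\to\E f(B)$ in probability for every bounded Lipschitz $f$. Countably many such $f$ determine weak convergence, so this is equivalent to the usual definition by subsequences. For $\gamma\in(0,1)$, let $q_n$ be the conditional $(1-\gamma)$-quantile of $n\wh M_n$, and let $q$ be the $(1-\gamma)$-quantile of $T^\circ$.

\begin{theorem}\label{th:boot}
Let Assumption~\ref{as1} hold, together with either $H_0$, or $H_{1n}$ and Assumption~\ref{as2}. Then $n\wh M_n\stackrel{D^\ast}{\to}T^\circ$. Moreover, the rejection probability $\bP(n\wh T_n\ge q_n)$ converges to
\begin{enumerate}
\item $1$, if $\alpha<1/2$ and $c>0$;
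\item $\bP\big(c+T^\circ+(\cN_1+\cN_2)/\sqrt2\ge q\big)$, if $\alpha=1/2$ and $\Lt{\xi^\circ}>0$;
\item $\gamma$, if $H_0$ holds or $\alpha>1/2$, and $\Lt{\xi^\circ}>0$.
\end{enumerate}
\end{theorem}

The condition $\Lt{\xi^\circ}>0$ only excludes $T^\circ\equiv0$. It is implicit in ZHYS and cannot be dropped: if $Y=0$ and $\wh g_Y=0$, then $n\wh T_n=q_n=0$.

\section{Conclusion}\label{sec3}

The double robustness of the test of ZHYS follows from three facts. The bias of a residual product is a product of errors. The statistic is a mean of conditionally independent one-draw statistics. An off-diagonal quadratic form is locally Lipschitz in the norm $\nn{\cdot}$, uniformly in $n$. Only the first fact involves the particular form of the residuals, so the argument may be useful for other cross-fitted tests that use simulated draws.

\appendix

\section{Proof of Theorem~\ref{th:null}}\label{appA}

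Fix a fold $\cJ=\cJ^{(s)}$, and write $N=|\cJ|$ and $Q=Q_s$.

\begin{lemma}\label{lem}
If $(a_i,b_i)_{i\in\cJ}$ are i.i.d.\ pairs of square-integrable random vectors in $\bH$, then
\[
\Lt{Q(a)-Q(b)}\le5\,\nn{a-b}\,\nn{a+b}.
\]
\end{lemma}

\begin{proof}
Put $x=a-b$ and $y=a+b$. Given $j\ne k$, exactly a quarter of the subsets $S\subseteq\cJ$ contain $j$ and omit $k$. Therefore
\[
\Big(\frac n2-1\Big)\big(Q(a)-Q(b)\big)=\sum_{j\ne k}\li x_j,y_k\ri=\frac{4}{2^N}\sum_{S\subseteq\cJ}\Big\li\sum_{j\in S}x_j,\sum_{k\in\cJ\setminus S}y_k\Big\ri .
\]
The two sums in each inner product are independent. Also
\[
\E\Big\|\sum_{j\in S}x_j\Big\|^2=|S|\,\E\|x\|^2+|S|(|S|-1)\|\E x\|^2\le|S|\,\nn{x}^2,
\]
and likewise for $y$. By Cauchy--Schwarz and $\sqrt{|S|(N-|S|)}\le N/2$, each inner product has $L_2$ norm at most $\frac N2\nn{x}\nn{y}$. Finally, $2N\le n+1\le5(\frac n2-1)$.
\end{proof}

In Steps 1 and 2 we condition on the two networks used on $\cJ$, and all expectations and norms are conditional on them. The observations and noise vectors in $\cJ$ keep their original joint law. By Markov's inequality, the expectations in Assumption~\ref{as1} obey the same bounds conditionally, with $O_p$ in place of $O$.

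\medskip
\noindent{\bf Step 1: estimation error.} Averaging $\wh\xi^{\,1}$ over its noise vector gives
\[
\wh\xi=\big(\phi(X)-\wh g_X(Z)\big)\otimes\big(Y-\wh g_Y(Z)\big)\otimes\psi(Z).
\]
The vector $\wh\xi^{\,1}$ is a signed sum of four tensors $\phi(D)\otimes E\otimes\psi(Z)$, so $\Lt{\wh\xi}\le\Lt{\wh\xi^{\,1}}=O_p(1)$ by Assumption~\ref{as1}(a). The same argument with $\wt X^{(1)}$ and $g_Y$ gives $\Lt{\xi}\le4\sqrt{C_0}$. Next,
\[
\wh\xi-\xi=\delta_X\otimes\big(Y-\wh g_Y(Z)\big)\otimes\psi(Z)+\big(\phi(X)-g_X(Z)\big)\otimes\delta_Y\otimes\psi(Z).
\]
By Assumption~\ref{as1}(b), the two terms have $L_2$ norms $O_p(n^{-\alpha_1})$ and $O_p(n^{-\alpha_2})$. For the second we have used $\E[\|\phi(X)-g_X(Z)\|^2|Z]\le\E[\|\phi(X)\|^2|Z]$. Given $Z$, the first term has mean $\delta_X\otimes\delta_Y\otimes\psi(Z)$ and the second has mean zero. Hence, by Cauchy--Schwarz,
\[
\|\E(\wh\xi-\xi)\|\le\big(\E\{\|\delta_X\|^2\|\psi(Z)\|\}\big)^{1/2}\big(\E\{\|\delta_Y\|^2\|\psi(Z)\|\}\big)^{1/2}=O_p(n^{-\alpha_1-\alpha_2}).
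\]
Since $\E\wh\xi^{\,1}=\E\wh\xi$ and $\rho_n\to0$, we have shown that
\begin{equation}\label{eq:three}
\nn{\wh\xi-\xi}=O_p(\rho_n),\qquad\nn{\wh\xi^{\,1}-\xi}=O_p(1),\qquad\nn{\xi}\le4\sqrt{C_0}+\sqrt{n\Gamma^\ast}.
\end{equation}

\medskip
\noindent{\bf Step 2: Monte Carlo error.} Given the observations in $\cJ$, the variables $Q(\wh\xi^{\,m})-Q(\xi)$, $m\in[M]$, are i.i.d. Their conditional mean is $Q(\wh\xi)-Q(\xi)$, because each term of $Q$ involves two different indices and so two independent noise vectors. The formula for the variance of a mean gives
\begin{equation}\label{eq:mc}
\Big\|\frac1M\sum_{m=1}^MQ(\wh\xi^{\,m})-Q(\xi)\Big\|_{L_2}\le\Lt{Q(\wh\xi)-Q(\xi)}+M^{-1/2}\Lt{Q(\wh\xi^{\,1})-Q(\xi)}.
\end{equation}
Apply Lemma~\ref{lem} to both terms, using \eqref{eq:three} and $\nn{a+\xi}\le\nn{a-\xi}+2\nn{\xi}$. The right side of \eqref{eq:mc} is then $O_p\big((\rho_n+M^{-1/2})(1+\sqrt{n\Gamma^\ast})\big)$. By the conditional Chebyshev inequality, the random variable on the left has this order unconditionally. Adding the two folds in \eqref{eq:rep} proves \eqref{eq:general}. Under $H_0$ we have $\Gamma^\ast=0$, and dividing by $n$ gives the rate in part 1.

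\medskip
\noindent{\bf Step 3: limiting distribution.} Let $a$ be a centered square-integrable $\bH$-valued function of one observation, with a law that does not depend on $n$. The map $A:v\mapsto\li v,a\ri$ from $\bH$ to $L_2$ is Hilbert--Schmidt, with squared norm $\E\|a\|^2$. The operator $AA^\ast$ is the integral operator with kernel $\li a,a'\ri$. It has the same nonzero eigenvalues, with multiplicities, as $A^\ast A=\E[a\otimes a]$. Take an orthonormal basis $(v_l)$ of $\bH$ consisting of eigenvectors of $A^\ast A$, with eigenvalues $\lambda_l$. The coordinates $\li a,v_l\ri$ are then centered and uncorrelated with variances $\lambda_l$, and $\sum_l\lambda_l<\infty$.

Let $\Pi_L$ be the orthogonal projection onto the span of $\{v_l:l\le L\}$. By the central limit theorem and the law of large numbers,
\begin{equation}\label{eq:finite}
Q(\Pi_La)=\frac{N}{\frac n2-1}\bigg\{\Big\|\frac1{\sqrt N}\sum_{i\in\cJ}\Pi_La_i\Big\|^2-\frac1N\sum_{i\in\cJ}\|\Pi_La_i\|^2\bigg\}\toD\sum_{l\le L}\lambda_l(w_l^2-1).
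\end{equation}
As $L\to\infty$, the right side converges in $L_2$, and Lemma~\ref{lem} gives
\begin{equation}\label{eq:trunc}
\sup_n\Lt{Q(a)-Q(\Pi_La)}\le10\,\Lt{a}\,\Lt{a-\Pi_La}\to0 .
\end{equation}
Testing against bounded Lipschitz functions, we conclude that $Q(a)\toD\sum_l\lambda_l(w_l^2-1)$.

Under $H_0$ we may take $a=\xi$. The variables $Q_1(\xi)$ and $Q_2(\xi)$ use disjoint observations and are independent, so $nT_n\toD T^\dagger$. By Step 2, $n\wh T_n=nT_n+o_p(1)$. \qed

\section{Proof of Theorem~\ref{th:alt}}\label{appB}

Under $H_{1n}$ we have $\E[\xi|X,Z]=n^{-\alpha}u\otimes\cG(X,Z)\otimes\psi(Z)$. Thus $\theta$ is well defined, $\E\xi=n^{-\alpha}\theta$ and $\Gamma^\ast=n^{-2\alpha}c$. When $\alpha>0$, attach a copy $\zeta_i$ of $\zeta$ to each observation, so that the pairs $(W_i,\zeta_i)$ are i.i.d.\ copies of $(W,\zeta)$. Assumption~\ref{as2} gives $\Lt{\xi-\xi^\circ}\to0$. In particular $\xi^\circ$ is square-integrable, and it is centered when $\alpha>0$.

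Put $a=\xi^\circ-\E\xi^\circ$, whose law does not depend on $n$. The vector $\xi-(a+n^{-\alpha}\theta)$ is the centered version of $\xi-\xi^\circ$, so its norm $\nn{\cdot}$ tends to zero. Lemma~\ref{lem} therefore gives $Q(\xi)=Q(a+n^{-\alpha}\theta)+o_p(1+n^{1/2-\alpha})$. Moreover,
\[
Q(a+n^{-\alpha}\theta)=Q(a)+\frac{N-1}{\frac n2-1}\big\{n^{-\alpha}\sqrt N\,\ell_s+Nn^{-2\alpha}c\big\},\qquad \ell_s:=\frac2{\sqrt N}\sum_{i\in\cJ^{(s)}}\li\theta,a_i\ri .
\]
The ratio in front of the braces is $1+O(n^{-1})$, and $\ell_s=O_p(1)$. Together with \eqref{eq:general}, this yields
\begin{equation}\label{eq:expand}
n\wh T_n=n^{1-2\alpha}c+\sum_{s=1}^2\Big\{Q_s(a)+n^{1/2-\alpha}\frac{\ell_s}{\sqrt2}\Big\}+o_p(1+n^{1/2-\alpha}).
\end{equation}

Now apply Step 3 to $a$. Replacing $a$ by $\Pi_La$ changes $\ell_s$ by at most $2\|\theta\|\Lt{a-\Pi_La}$ in $L_2$, and turns it into a linear function of the normalized sum in \eqref{eq:finite}. So the convergence in Step 3 holds jointly:
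\begin{equation}\label{eq:joint}
\big(Q_s(a),\ell_s\big)\toD\Big(\sum_l\lambda_l(w_l^2-1),\ 2\sum_l\sqrt{\lambda_l}\,\li\theta,v_l\ri w_l\Big),
\end{equation}
where $(\lambda_l,v_l)$ are the eigenpairs of $\E[a\otimes a]$. The second coordinate is centered normal with variance $4\var\li\theta,\xi^\circ\ri$, and the pairs for the two folds are independent. Parts 3 and 4 follow from \eqref{eq:expand} directly. Parts 1 and 2 follow on dividing \eqref{eq:expand} by $\sqrt n$ and by $n^{1-2\alpha}$, respectively.

Finally, $\E[\cG(X,Z)|Z]=0$ gives $\theta=\E[\phi(X)\otimes\cG(X,Z)\otimes\psi(Z)]$. This expectation exists because $\cG(X,Z)$ and $\phi(X)\otimes\psi(Z)$ are square-integrable by Assumption~\ref{as1}(a). If $\theta=0$, the reproducing property shows that each coordinate of $\cG$ is orthogonal in $L_2(\bP_{XZ})$ to $\bH_X\otimes\bH_Z$. If that space is dense, then $\cG(X,Z)=0$ almost surely. \qed

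\section{Proof of Theorem~\ref{th:boot}}\label{appC}

Write $ea$ for the family $(e_ia_i)$. If $a$ is independent of the multipliers, then $ea$ is centered and $\nn{ea}=\Lt{a}$. As in \eqref{eq:rep}, we have $n\wh M_n=\sum_sM^{-1}\sum_mQ_s(e\wh\xi^{\,m})$. Counting the multipliers among the observations, we see that \eqref{eq:mc} holds for $e\wh\xi^{\,m}$, $e\wh\xi$ and $e\xi$. So does \eqref{eq:three}, now without the term $\sqrt{n\Gamma^\ast}$. Step 2, followed by Lemma~\ref{lem} for the pair $(e\xi,e\xi^\circ)$, gives
\[
n\wh M_n=Q_1(e\xi^\circ)+Q_2(e\xi^\circ)+o_p(1).
\]

Apply Step 3 to $a=e\xi^\circ$, for which $\E[a\otimes a]=\E[\xi^\circ\otimes\xi^\circ]$. For bounded Lipschitz $f$ we have $\E|\E^\ast f(B)-\E^\ast f(B')|\le\E|f(B)-f(B')|$. Hence the $o_p(1)$ term and the truncation error \eqref{eq:trunc} are negligible for $\stackrel{D^\ast}{\to}$ as well. The two folds are conditionally independent, so it remains to prove \eqref{eq:finite} conditionally, for fixed $L$.

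Put $b=\Pi_L\xi^\circ$. By the law of large numbers in $L_1$,
\[
\frac1N\sum_{i\in\cJ}b_i\otimes b_i\to\sum_{l\le L}\lambda_l\,v_l\otimes v_l,\qquad \E^\ast\Big|\frac1N\sum_{i\in\cJ}\|e_ib_i\|^2-\sum_{l\le L}\lambda_l\Big|\to0
\]
in probability. For $t>0$, the Lindeberg sum $N^{-1}\sum_{i}\E^\ast[\|e_ib_i\|^2\mathbf 1\{\|e_ib_i\|>t\sqrt N\}]$ has expectation $\E[\|eb\|^2\mathbf 1\{\|eb\|>t\sqrt N\}]\to0$. Every subsequence therefore has a further subsequence along which these limits hold almost surely, for all rational $t>0$. Along it, the central limit theorem in Lindeberg's form gives the conditional version of \eqref{eq:finite}. This proves $n\wh M_n\stackrel{D^\ast}{\to}T^\circ$. The auxiliary $\zeta_i$ do not affect this statement, since $\E^\ast f(n\wh M_n)$ does not involve them.

It follows that $q_n=O_p(1)$. If $\alpha<1/2$ and $c>0$, then $n\wh T_n\to\infty$ in probability by Theorem~\ref{th:alt}, which proves part 1. If $\Lt{\xi^\circ}>0$, then some $\lambda_l$ is positive, and $T^\circ$ is $\lambda_lw_l^2$ plus an independent variable. Its law has no atoms and its support is an interval, so $\bP(T^\circ\ge q)=\gamma$ and $q_n\to q$ in probability. By \eqref{eq:joint}, the limit for $\alpha=1/2$ is a nonconstant quadratic polynomial in $w_l$ plus an independent variable, so it too has no atoms. Parts 2 and 3 now follow from Theorems~\ref{th:null} and~\ref{th:alt} and Slutsky's lemma. \qed

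\end{document}
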